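\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\re}{Re}

\title{On globally convergent averaging block Kaczmarz methods\\
for solving polynomial systems of equations}
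\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An averaging block nonlinear Kaczmarz method is constructed that converges from almost every starting point for every system of $m\le n$ homogeneous complex polynomial equations in $n+1$ unknowns. No tangential cone or rank condition is assumed. The method averages the block projections of all sizes with determinantal weights, chosen so that the weighted sum has constant divergence. For square systems in continuous time, every regular zero attracts exactly the same volume of starting points, whatever its condition number. With a constant stepsize and a random start, the residual falls below $\eps$ in a number of steps polynomial in $n$, the degrees and $1/\eps$. The same holds when one random block is used per step. For square Gaussian systems the deterministic iteration, started at any fixed point, finds a zero in polynomial time with high probability. Thus Smale's 17th problem, in its high probability form, is solved by iterating a single map, without a homotopy or a start system.
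\end{abstract}

\section{Introduction}\label{sec:intro}
Let $F=(F_1,\dots,F_m)^T$ be a differentiable map, and suppose that we look for a solution of
\begin{equation}\label{eq:sys}
F(x)=0.
\end{equation}
The nonlinear Kaczmarz method \cite{WLBG} linearizes one equation at the current iterate and projects onto the resulting hyperplane. Its block version \cite{YLG,ZWZ} does this with a set $\I_k\subseteq[m]=\{1,\dots,m\}$ of equations,
\begin{equation}\label{eq:block}
x_{k+1}=x_k-F'_{\I_k}(x_k)^\dagger F_{\I_k}(x_k),
\end{equation}
and becomes Newton's method for $\I_k=[m]$. Xiao and Yin \cite{XY}, building on the linear case \cite{Nec}, replaced the pseudoinverse by a weighted average of one-row projections,
\begin{equation}\label{eq:abnk}
x_{k+1}=x_k-\alpha_k\sum_{i\in\I_k}\omega_k^{(i)}F_i'(x_k)^\dagger F_i(x_k),
\qquad \omega_k^{(i)}\propto\|F_i'(x_k)\|^2 .
\end{equation}
Recent relatives add momentum \cite{DWZ} or use Bregman distances \cite{BLXL}.

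The convergence theorems in \cite{WLBG,ZWZ,XY,BLXL} assume a tangential cone condition, and the general theory in \cite{YLG} assumes a form of star-convexity. Such hypotheses do not describe the global behavior of a system with many isolated solutions. Yet both test problems of \cite{XY} are polynomial systems, after denominators are cleared. It is therefore natural to ask whether an averaging method can solve polynomial systems without a good initial guess, and how many steps it needs.

For complex polynomial systems two kinds of global results are known. The first concerns iterations of a fixed map. No such iteration that is rational in the unknown and the coefficients is generally convergent for one equation of degree at least four \cite{McM}. Shub and Smale \cite{SS} obtained generally convergent iterations by allowing complex conjugation, but gave no bound on the number of steps. The second kind concerns Smale's 17th problem \cite{Sma}, which asks for a zero of a Gaussian system in average polynomial time. Its solutions \cite{BP,BC,Lai17,Lai20} construct a start system with a known zero and track that zero along a homotopy. A Newton-type path issuing from a random point was studied in \cite{AS}, where a polynomial bound on the average cost was left open.

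In this paper we show that averaging gives a fixed iteration with a polynomial bound. We average the steps \eqref{eq:block} over blocks of \emph{all} sizes, with weights that reduce to those of \eqref{eq:abnk} on blocks of size one. For $m\le n$ homogeneous equations of degrees $d_1,\dots,d_m\le d$ on $\CC^{n+1}$, and a uniformly random start on the unit sphere, we prove the following.
\begin{itemize}
\item In continuous time, the residual of every system reaches $\eps$ in expected time at most $2+\log(2nd/\eps^2)$. If $m=n$, each regular zero is the limit with probability exactly $1/(d_1\cdots d_n)$ (Theorem \ref{thm:flow}).
\item With a constant stepsize, the residual of every system reaches $\eps$ in $O(n^5d^4\eps^{-2}\log^2(2nd/\eps))$ steps, with any fixed probability less than one (Theorem \ref{thm:res}). Regular zeros remain almost equally likely, at a cost polynomial in their condition numbers (Theorem \ref{thm:roots}).
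\item With an adaptive stepsize, the residual tends to zero almost surely (Theorem \ref{thm:adapt}). A polynomial bound also holds with one random block per step (Theorem \ref{thm:rand}).
\end{itemize}
For Gaussian systems the start need not be random, and a polynomial number of steps suffices with high probability (Theorem \ref{thm:gauss}). To our knowledge, no fixed iteration in several variables was known to have such a bound, or to divide the starting points equally among the zeros.

Several ingredients come from earlier work. For $m=n=1$ our flow is a time change of the gradient flow of $\log|F|$. The equal area of its basins is the principle of gravitational allocation, due to Sodin and Tsirelson; see \cite{NSV,HPZ}. In the language of differential forms, our divergence identity is a transgression formula of the kind found by Levine \cite{Lev} and by Mathai and Quillen \cite{MQ}. Determinantal averages of block inverses are used for coordinate methods in \cite{MDK,RK}, and proving almost global convergence by means of a density is Rantzer's idea \cite{Ran}. What is new is the identification of the transgression field with an average of block Kaczmarz steps, and the convergence and complexity theorems that follow.

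Section \ref{sec:method} defines the method and Section \ref{sec:conv} contains the analysis. Section \ref{sec:ex} treats Gaussian systems and the H-equation, and Section \ref{sec:concl} concludes.

\section{The volume averaged block nonlinear Kaczmarz method}\label{sec:method}
We begin with the hypothesis that is to be removed.

\begin{definition}[see \cite{WLBG,XY}]
The map $F$ satisfies the componentwise tangential cone condition if, for some $\eta<1/2$ and all $i,x,y$,
\[
|F_i(x)-F_i(y)-F_i'(x)(x-y)|\le\eta\,|F_i(x)-F_i(y)| .
\]
\end{definition}

If $F_i(x)=F_i(y)$, this gives $F_i'(x)(x-y)=0$. So the level set of $F_i$ through a noncritical point lies in a hyperplane; compare \cite[Chapter 2]{KNS}. Even the equation of a circle is excluded.

From now on $1\le m\le n$, each $F_i:\CC^{n+1}\to\CC$ is a homogeneous polynomial of degree $d_i\ge1$, and $F\not\equiv0$. Polynomial equations in $n$ unknowns take this form after homogenization. Put
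\[
d=\max_i d_i,\qquad \Delta=\operatorname{diag}(d_1,\dots,d_m),\qquad \D=d_1\cdots d_m .
\]
Norms are Euclidean or spectral. Let $\Sp$ be the unit sphere of $\CC^{n+1}$ and $\nu$ its uniform probability measure. Zeros in $\Sp$ that differ by a scalar factor are counted once, and convergence to a zero $\zeta$ refers to $\dist(x,\zeta)=\arccos|\zeta^*x|$. The direction defined below does not change when $F$ is multiplied by a constant, so we assume
\begin{equation}\label{eq:norm}
\|F(x)\|\le1\qquad(x\in\Sp).
\end{equation}
For $x\in\Sp$ define
\[
J=F'(x)(I-xx^*)=F'(x)-\Delta F(x)x^*,\qquad M=JJ^*,\qquad q=\sum_i d_i|F_i(x)|^2 .
\]
The second form of $J$ is Euler's identity. Note that $\|F\|^2\le q\le d\|F\|^2$. If $m=n$, a zero $\zeta$ is called \emph{regular} when $J(\zeta)$ has rank $n$, and $\|J(\zeta)^\dagger\|$ is its condition number.

For $\I\subseteq[m]$ let $J_\I,F_\I$ be the corresponding rows and let $M_\I=J_\I J_\I^*$. Set
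\[
w_0=1,\qquad w_s=\frac1{s\binom ns}\quad(1\le s\le m).
\]
Then $w_1/w_0=1/n$ and $w_{s+1}/w_s=s/(n-s)$ for $s\ge1$, so that
\begin{equation}\label{eq:ratio}
1/n\le w_{s+1}/w_s\le n\qquad(0\le s<m).
\end{equation}
Where $F(x)\ne0$, the weights and the averaged direction are
\begin{equation}\label{eq:u}
\omega_\I=\frac{w_{|\I|}\det M_\I}{q^{|\I|}},\qquad
Z=\sum_{\I\subseteq[m]}\omega_\I,\qquad
u=\frac1Z\sum_{\I\subseteq[m]}\omega_\I\,J_\I^\dagger F_\I .
\end{equation}
The empty block has weight one and direction zero. Hence $Z\ge1$, and clearly $x^*u=0$. At zeros of $F$ we put $u=0$. The method is
\begin{equation}\label{eq:iter}
x_{k+1}=\Phi_{\alpha_k}(x_k),\qquad
\Phi_\alpha(x)=\frac{x-\alpha u(x)}{\|x-\alpha u(x)\|}.
\end{equation}

The sums in \eqref{eq:u} have a closed form. Let $E_s=\sum_{|\I|=s}\det M_\I$ be the $s$-th elementary symmetric function of the eigenvalues of $M$. Let $T_{s-1}$ be its gradient with respect to $M$, which is the sum of the adjugates $\adj M_\I$ with $|\I|=s$, each padded with zeros. The Faddeev--LeVerrier relations state that
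\begin{equation}\label{eq:FL}
T_0=I,\qquad sE_s=\tr(MT_{s-1}),\qquad T_s=E_sI-MT_{s-1},\qquad T_m=0.
\end{equation}
Also $(\det M_\I)J_\I^\dagger=J_\I^*\adj M_\I$, both sides being zero when $M_\I$ is singular. Therefore
\begin{equation}\label{eq:closed}
Z=\sum_{s=0}^m w_sq^{-s}E_s,\qquad
Zu=\sum_{s=1}^m w_sq^{-s}V_s,\qquad V_s=J^*T_{s-1}F .
\end{equation}
In particular $Z$ and $u$ are smooth wherever $F\neq0$, regardless of the rank of $J$. Algorithm \ref{alg} summarizes the method.

\begin{algorithm}[ht]
\caption{Volume averaged block nonlinear Kaczmarz method}\label{alg}
\begin{algorithmic}[1]
\Require $F$, $x_0\in\Sp$ and stepsizes $\alpha_k$
\For{$k=0,1,\dots$, as long as $F(x_k)\ne0$}
\State Evaluate $F,J,M$ and $q$ at $x_k$
\State Compute $E_s$ and $T_{s-1}$ for $s=1,\dots,m$ by \eqref{eq:FL}
\State Compute $Z$ and $u$ by \eqref{eq:closed}
\State Set $x_{k+1}=(x_k-\alpha_ku)/\|x_k-\alpha_ku\|$
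\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
The term $s=1$ in \eqref{eq:closed} is the direction of \eqref{eq:abnk} on the sphere with all rows selected, and the term $s=m$ is the projective Newton direction. A step needs one evaluation of $F$ and $F'$ and $O(m)$ matrix products. It uses no pseudoinverse, but it is much more expensive than a step of \eqref{eq:abnk}. Exact arithmetic is assumed throughout.
\end{remark}

\section{Convergence analysis}\label{sec:conv}
The letters $C,c$ and the constants in $O(\cdot)$ are absolute, except in local Taylor expansions. Unless stated otherwise, $x_0$ has law $\nu$. For $0<\eps\le1$ put
\[
\Omega=\Omega_\eps=\{x\in\Sp:\|F(x)\|>\eps\},\qquad
\Lambda=2+\log\frac{2nd}{\eps^2},\qquad
L=\frac{n^{3/2}d^2}{\eps},\qquad K=n^2L^2 .
\]
We write $\nu_Z(A)=\int_AZ\,\dd\nu$, and $\dv$ is the divergence on the real manifold $\Sp$. Four lemmas are used for all choices of the stepsize.

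\begin{lemma}\label{lem:spec}
Let $F(x)\ne0$ and let $\lambda_j$ be the eigenvalues of $M$. Then $u=J^*RF$, where $R$ is diagonal in an orthonormal eigenbasis of $M$, with entries $(\lambda_j+\theta_j)^{-1}$ and $q/n\le\theta_j\le nq$. The number $g=F^*Ju$ is real, and
\begin{equation}\label{eq:g}
\|Ju\|^2+\frac qn\|u\|^2\le g\le\|F\|^2,\qquad\|u\|\le\sqrt n .
\end{equation}
\end{lemma}

\begin{proof}
Let $E_s^{(j)}$ be the $s$-th elementary symmetric function of the eigenvalues other than $\lambda_j$. It is the $j$-th eigenvalue of $T_s$. We have $Z=A_j+\lambda_jB_j$ with
\[
A_j=\sum_{s<m}w_sq^{-s}E_s^{(j)},\qquad B_j=\sum_{s<m}w_{s+1}q^{-s-1}E_s^{(j)} .
\]
By \eqref{eq:closed}, the $j$-th entry of $R$ is $B_j/Z$. So $\theta_j=A_j/B_j$, and its bounds follow from \eqref{eq:ratio}. If $c_j$ are the coordinates of $F$ in the eigenbasis, then
\[
g=\sum_j\frac{\lambda_j|c_j|^2}{\lambda_j+\theta_j},\qquad
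\|Ju\|^2+\frac qn\|u\|^2=\sum_j\frac{\lambda_j(\lambda_j+q/n)|c_j|^2}{(\lambda_j+\theta_j)^2}.
\]
Together with $q\ge\|F\|^2$ this gives \eqref{eq:g}.
\end{proof}

Thus $u$ resembles a Levenberg--Marquardt step with damping of order $\|F\|^2$, as in \cite{YF}, but with a separate damping parameter for each singular value.

\begin{lemma}\label{lem:bern}
We have $\|J\|\le d$, and along every unit speed great circle of $\Sp$,
\[
\|\dot F\|\le d,\quad\|\ddot F\|\le d^2,\quad\|\dot J\|\le2d^2,\quad\|\ddot J\|\le4d^3,\quad
|\dot q|\le2d^{3/2}\sqrt q,\quad|\ddot q|\le4d^3 .
\]
The point $\Phi_\alpha(x)$ lies on the great circle leaving $x$ in the direction $-u$, at arc length $\beta\|u\|$, where
\begin{equation}\label{eq:taylor}
\alpha\bigl(1-\tfrac13\alpha^2\|u\|^2\bigr)\le\beta\le\alpha,\qquad
\|F(\Phi_\alpha x)-F+\beta Ju\|\le\tfrac12d^2\beta^2\|u\|^2 .
\end{equation}
If $\alpha\le\|F(x)\|/(nd^2)$, then $\|F(\Phi_\alpha x)\|\le\|F(x)\|$.
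\end{lemma}

\begin{proof}
Bernstein's inequality says that a trigonometric polynomial $p$ of degree $l$ satisfies $\max\|\dot p\|\le l\max\|p\|$. It holds for values in a normed space, as one sees by applying linear functionals. On a great circle $F$ has degree at most $d$, so \eqref{eq:norm} gives the bounds for $\dot F$, $\ddot F$ and $J$. The matrix $J$ has degree at most $d+1\le2d$, which gives the bounds for $\dot J$ and $\ddot J$. Those for $q=\|\Delta^{1/2}F\|^2$ follow by the product rule. The arc length is $\arctan(\alpha\|u\|)$, and Taylor's formula gives \eqref{eq:taylor}.

For the last claim, $\beta\le1$ and \eqref{eq:g} give $\|F-\beta Ju\|^2\le\|F\|^2-\beta g$. Hence $\|F-\beta Ju\|\le\|F\|-\beta g/(2\|F\|)$. The remainder in \eqref{eq:taylor} is at most $nd^2\beta^2g/(2\|F\|^2)\le\beta g/(2\|F\|)$.
\end{proof}

The next lemma is the reason for the choice of weights.

\begin{lemma}\label{lem:div}
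For every system $F$,
\begin{equation}\label{eq:div}
\dv(Zu)=-2\quad\text{wherever }F\ne0,\qquad\qquad \nu_Z(\Omega_\eps)\le2\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: blocks of one size.} Put $b_s=\re(F^*\Delta T_sF)$, so that $b_0=q$ and $b_m=0$. We claim that for $1\le s\le m$,
\begin{equation}\label{eq:local}
\tfrac12\dd q[V_s]=qE_s-b_s,\qquad \tfrac12\dv V_s=sE_s-(n-s+1)b_{s-1}.
\end{equation}
The left side of the first identity is $\re(F^*\Delta MT_{s-1}F)$, so that identity follows from \eqref{eq:FL}.

For the second, make a unitary change of variables so that the point is $x=(1,0,\dots,0)$. Homogeneity gives $V_s(e^{\mathrm i\phi}x)=e^{\mathrm i\phi}V_s(x)$, and $x^*V_s=0$. So the tangent direction $\mathrm ix$ contributes nothing to the divergence. The other directions are tangent to the slice $(\sqrt{1-\|z\|^2},z)$, $z\in\CC^n$. With the Wirtinger derivatives $\partial_a=\partial/\partial z_a$ we get
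\[
\tfrac12\dv V_s=\re\sum_{a=1}^n\partial_a(V_s)_a\qquad\text{at }z=0 .
\]
On the slice, column $0$ of $J$ is $O(\|z\|)$ because $Jx=0$. It changes $M$ by $O(\|z\|^2)$, and we discard it. Up to $O(\|z\|^2)$, the values of $F_j$ and $J_{jb}$ are $F_j(1,z)$ and $\partial_bF_j(1,z)-d_jF_j(1,z)\bar z_b$. Hence at $z=0$,
\[
\partial_aF_j=J_{ja},\qquad \partial_aJ_{jb}=\partial_a\partial_bF_j,\qquad
\partial_a\bar J_{jb}=-d_j\bar F_j\delta_{ab}.
\]
Fix $\I$ with $|\I|=s$. By the Cauchy--Binet formula, $G:=\det M_\I=\sum_A|\det J_{\I,A}|^2$, where $A$ runs over the $s$-element subsets of $[n]$. Regard $G$ as a polynomial in the independent variables $J,\bar J$. By Jacobi's formula, the contribution $V_\I=J_\I^*(\adj M_\I)F_\I$ of this block is
\begin{equation}\label{eq:jacobi}
(V_\I)_a=\sum_{i\in\I}F_i\frac{\partial G}{\partial J_{ia}} .
\end{equation}
The chain rule, with $i,j$ ranging over $\I$, gives
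\[
\sum_a\partial_a(V_\I)_a=\sum_{i,a}J_{ia}\frac{\partial G}{\partial J_{ia}}
+\sum_{i,j,a,b}F_i\frac{\partial^2G}{\partial J_{ia}\partial J_{jb}}\,\partial_a\partial_bF_j
-\sum_{i,j}d_j\bar F_jF_i\sum_a\frac{\partial^2G}{\partial J_{ia}\partial\bar J_{ja}} .
\]
The first sum is $sG$ by homogeneity. The second vanishes, since the second derivatives of a minor are antisymmetric in $a,b$. In the third, each $(s-1)$-element set of columns arises as $A\setminus\{a\}$ in $n-s+1$ ways. Laplace expansion and Cauchy--Binet therefore show that the inner sum is $(n-s+1)(\adj M_\I)_{ji}$. Summing over $\I$ and taking real parts proves \eqref{eq:local}.

\emph{Step 2: cancellation between sizes.} Let $c_s=(n-s)!/n!$. For $\tau\ge0$ define, on all of $\Sp$,
\[
\rho_\tau=e^{-\tau q}\sum_{s=0}^mc_s\tau^sE_s,\qquad
W_\tau=e^{-\tau q}\sum_{s=1}^mc_s\tau^{s-1}V_s .
\]
Since $(n-s+1)c_s=c_{s-1}$, identity \eqref{eq:local} yields
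\[
\tfrac12e^{\tau q}\dv W_\tau=\sum_{s=1}^mc_s\tau^{s-1}(s-\tau q)E_s
+\sum_{s=1}^m\bigl(c_s\tau^sb_s-c_{s-1}\tau^{s-1}b_{s-1}\bigr).
\]
The last sum telescopes to $-q$. Thus
\begin{equation}\label{eq:trans}
\tfrac12\dv W_\tau=\partial_\tau\rho_\tau,\qquad\rho_0=1 .
\end{equation}
Where $q>0$ we have $c_s\int_0^\infty\tau^{s-1}e^{-\tau q}\dd\tau=w_sq^{-s}$ for $s\ge1$. So $Zu=\int_0^\infty W_\tau\dd\tau$, with locally uniform convergence of all derivatives, and $\rho_\tau\to0$ as $\tau\to\infty$. Integrating \eqref{eq:trans} in $\tau$ gives $\dv(Zu)=-2$.

\emph{Step 3: the total weight.} By \eqref{eq:trans} and the divergence theorem, $\int\rho_\tau\dd\nu=1$ for every $\tau$. As $q\le d$,
\[
\int(\rho_\tau-e^{-\tau q})\,\dd\nu=\int(1-e^{-\tau q})\,\dd\nu\le\min\{1,\tau d\},
\]
and the first integrand is nonnegative. Let $\tau_0=2n/\eps^2$. On $\Omega$ we have $\tau_0q\ge2s$ for all $s\le m$. By Markov's inequality for the gamma distribution, at least half of $\int_0^\infty\tau^{s-1}e^{-\tau q}\dd\tau$ comes from $[0,\tau_0]$. Hence $Z-1\le2\int_0^{\tau_0}(\rho_\tau-e^{-\tau q})\,\dd\tau/\tau$ on $\Omega$, and
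\[
\nu_Z(\Omega)\le1+2\int_0^{\tau_0}\min\{1,\tau d\}\frac{\dd\tau}\tau=3+2\log(\tau_0d)\le2\Lambda .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:loc}
Let $m=n$ and let $\zeta$ be a regular zero with $\|J(\zeta)^\dagger\|\le\mu$, where $\mu\ge1$. Let
\[
0<\xi\le\tfrac1{10},\qquad \eps\le\frac{\sqrt{\xi/n}}{32d^2\mu^2},\qquad r=\frac1{4d^2\mu},\qquad
U_\zeta=\{x:\dist(x,\zeta)<r,\ \|F(x)\|\le2\eps\}.
\]
Then for $x\in U_\zeta$ and $\alpha\le\xi$,
\begin{gather}
\dist(x,\zeta)\le2\mu\|F(x)\|\le\tfrac12r\sqrt\xi,\qquad g\ge(1-\xi)\|F\|^2,\label{eq:loc1}\\
\Phi_\alpha(x)\in U_\zeta,\qquad\|F(\Phi_\alpha x)\|\le e^{-(1-\xi)\alpha}\|F(x)\| .\label{eq:loc2}
\end{gather}
Moreover $\nu(U_\zeta)\le\xi/\D$, and the sets $U_\zeta$ of distinct such zeros are disjoint.
\end{lemma}

\begin{proof}
Let $\varrho=\dist(x,\zeta)<r$. After changing the phase of $\zeta$, we can write $x=\zeta\cos\varrho+y\sin\varrho$ with $\|y\|=1$ and $\zeta^*y=0$. By Lemma \ref{lem:bern},
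\[
\|F(x)\|\ge\frac\varrho\mu-\frac{d^2\varrho^2}2\ge\frac\varrho{2\mu},\qquad
\min_j\sqrt{\lambda_j}\ge\frac1\mu-2d^2\varrho\ge\frac1{2\mu}.
\]
The first inequality gives the distance bound in \eqref{eq:loc1}. It also shows that other zeros are at distance at least $r$, which gives disjointness. The set $\{\dist(\cdot,\zeta)\le\varrho\}$ has measure $\sin^{2n}\varrho$, so $\nu(U_\zeta)\le(r^2\xi/4)^n\le\xi/\D$.

On $U_\zeta$, Lemma \ref{lem:spec} gives $\theta_j/\lambda_j\le16nd\mu^2\eps^2\le\xi/64$. Hence $\|F-Ju\|\le\xi\|F\|/64$, which gives the bound on $g$. Also $\|u\|\le2\mu\|F\|<r/2$. By \eqref{eq:taylor}, $\beta\ge(1-\xi/3)\alpha$ and
\[
\|F(\Phi_\alpha x)\|\le\bigl(1-\beta+\tfrac1{64}\beta\xi+\tfrac18\beta^2\bigr)\|F\|\le\bigl(1-(1-\xi)\alpha\bigr)\|F\| .
\]
The step is shorter than $r/2$, so $\Phi_\alpha(x)\in U_\zeta$.
\end{proof}

\subsection{The method in continuous time}
Let $x(t)=\varphi_t(x_0)$ solve $\dot x=-u(x)$ on $\{F\ne0\}$. By \eqref{eq:g},
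\begin{equation}\label{eq:rate}
-\frac{\dd}{\dd t}\log\|F(x(t))\|=\frac g{\|F\|^2}\in[0,1],
\end{equation}
so the flow exists for all real $t$. The \emph{basin} of a zero is the set of starting points whose trajectories converge to it.

\begin{theorem}\label{thm:flow}
For every system $F$, the first time $t_\eps$ at which $\|F(x(t))\|\le\eps$ satisfies
\[
\EE\,t_\eps\le2+\log(2nd/\eps^2).
\]
In particular $F(x(t))\to0$ for almost every $x_0$. If $m=n$, the basin of an isolated zero of multiplicity $l$ has measure exactly $l/\D$.
\end{theorem}

\begin{proof}
Let $B\subseteq\Omega$ be measurable. By \eqref{eq:rate}, $\varphi_{-t}B\subseteq\Omega$ for $t\ge0$. Liouville's formula and \eqref{eq:div} give $\frac{\dd}{\dd t}\nu_Z(\varphi_{-t}B)=-2\nu(\varphi_{-t}B)$, that is,
\[
2\int_0^T\PP\{x(t)\in B\}\,\dd t=\nu_Z(B)-\nu_Z(\varphi_{-T}B).
\]
For $B=\Omega$ this gives $\EE\,t_\eps\le\Lambda$. Hence $\nu(\varphi_{-T}\Omega)\to0$. Since $Z$ is bounded on $\Omega$, we obtain the exact formula
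\begin{equation}\label{eq:occ}
\EE\int_0^\infty\mathbf 1_B(x(t))\,\dd t=\tfrac12\nu_Z(B).
\end{equation}

Let $\zeta$ be a regular zero. Take $B=U_\zeta\cap\Omega_\eps$ and let $\eps\to0$, with $\xi\to0$ in Lemma \ref{lem:loc}. By \eqref{eq:loc1} and \eqref{eq:rate}, a trajectory that enters $U_\zeta$ stays there and converges to $\zeta$. Its time in $B$ is at most $2\log2$, and for each fixed start in the basin this time tends to $\log2$. So the left side of \eqref{eq:occ} tends to $\log2$ times the measure of the basin.

For the right side, write $x=e^{\mathrm i\phi}(\sqrt{1-\|z\|^2}\,\zeta+z)$ with $\zeta^*z=0$. Under $\nu$, the variable $z$ has density $n!/\pi^n$ on the unit ball. Near $\zeta$ we have $Z=(1+o(1))\det M(\zeta)/(nq^n)$. The substitution $y=J(\zeta)z/\eps$ therefore gives
\[
\nu_Z(B)\to\frac{(n-1)!}{\pi^n}\int_{1<\|y\|\le2}\frac{\dd y}{(y^*\Delta y)^n}
=\frac{(n-1)!}{\pi^n}\,(2n\log2)\operatorname{vol}\{y^*\Delta y\le1\}=\frac{2\log2}{\D},
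\]
where the middle equality uses polar coordinates. The basin has measure $1/\D$.

Finally let $\zeta$ be isolated of multiplicity $l$. Choose a smooth function $\chi$ on $\Sp$ that equals one near the circle through $\zeta$ and zero near all other zeros. For almost every start, $\chi(x(t))$ tends to the indicator of the basin. By \eqref{eq:occ}, the measure of the basin is
\[
\int\Bigl(\chi-\tfrac12Z\,\dd\chi[u]\Bigr)\dd\nu .
\]
This integral is continuous in the coefficients of $F$, because $F$ has no zero on the support of $\dd\chi$. A generic nearby system has only regular zeros. Exactly $l$ of them lie where $\chi=1$, and the others lie where $\chi=0$. For that system the integral is $l/\D$, and so it is for $F$.
\end{proof}

\begin{remark}
Newton's flow also reduces the residual at an exponential rate, but its speed is unbounded near singular Jacobians. The gradient flow has bounded speed, but its rate depends on the conditioning. The flow of $-u$ has speed at most $\sqrt n$, and its expected hitting time is bounded independently of the system. Both facts are needed for the discretization.
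\end{remark}

\subsection{The method with constant stepsize}
Nearby trajectories can separate exponentially fast, so we do not compare the iterates with a trajectory of the flow. We show that one step changes the measure $\nu_Z$ almost as the flow does.

\begin{lemma}\label{lem:der}
At points with $\|F\|\ge\eps/2$, the derivatives of order $j=1,2$ along unit speed great circles satisfy
\[
|(\log Z)^{(j)}|\le CL^j,\qquad\|u^{(j)}\|\le C\sqrt n\,L^j .
\]
\end{lemma}

\begin{proof}
Let $\wedge^sJ\in\wedge^s\CC^m\otimes\wedge^s\CC^{n+1}$ be the array of $s\times s$ minors of $J$. In the orthogonal sum of these spaces over $0\le s\le m$, put
\[
P=\sum_s\sqrt{w_s}\,q^{-s/2}\wedge^sJ,\qquad p=P/\|P\| .
\]
Then $Z=\|P\|^2$ by Cauchy--Binet. Define an operator $\mathcal C(H)$, linear in $H\in\CC^{m\times(n+1)}$, as follows. On the summand of index $s<m$,
\[
\mathcal C(ab^T)=\sqrt{w_{s+1}/w_s}\;(a\wedge\cdot)\otimes(b\wedge\cdot),
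\]
and on the last summand it is zero. By \eqref{eq:ratio}, $\|\mathcal C(ab^T)\|\le\sqrt n\|a\|\|b\|$. The singular value decomposition then gives $\|\mathcal C(H)\|\le n^{3/2}\|H\|$.

By Laplace expansion, the derivative of $P$ with respect to $J$ in the direction $H$, at fixed $q$, is $q^{-1/2}\mathcal C(H)P$. Let $\mathcal N$ multiply the summand of index $s$ by $s$. Then
\[
\dot P=\mathcal AP,\qquad\mathcal A=q^{-1/2}\mathcal C(\dot J)-\frac{\dot q}{2q}\mathcal N .
\]
Lemma \ref{lem:bern} and $q\ge\eps^2/4$ give $\|\mathcal A\|\le CL$ and $\|\dot{\mathcal A}\|\le CL^2$. Since
\[
(\log Z)^{\cdot}=2\re(p^*\mathcal Ap),\qquad\dot p=\mathcal Ap-\re(p^*\mathcal Ap)\,p,
\]
we get $\|p^{(j)}\|\le CL^j$ and the bounds for $\log Z$.

Put $y=F/\sqrt q$. Then $\|y\|\le1$, and $\|y^{(j)}\|\le CL^j$ by Lemma \ref{lem:bern}. Summing Jacobi's formula \eqref{eq:jacobi} over the blocks, now with all $n+1$ columns, gives $Zu_a=\sum_iF_i\,\partial Z/\partial J_{ia}$ at fixed $q$ and $\bar J$. In other words,
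\[
b^Tu=p^*\mathcal C(yb^T)p\qquad(b\in\CC^{n+1}).
\]
The product rule and the bound for $\mathcal C$ on rank one matrices finish the proof.
\end{proof}

\begin{lemma}\label{lem:step}
There are absolute constants $c_0\le1/4$ and $C_0\ge1$ with the following property. Let $\alpha\le c_0K^{-1/2}$, $\Phi=\Phi_\alpha$ and $\eta=C_0K\alpha^2$. Then $\Phi^{-1}(\Omega)\subseteq\Omega\subseteq\Phi(\Sp)$, and $\Phi$ is an injective local diffeomorphism on $\Omega$. For every measurable $A\subseteq\Omega$,
\begin{equation}\label{eq:vol}
e^{-\eta}\int_AZe^{2\alpha/Z}\dd\nu\le\nu_Z(\Phi A)\le e^{\eta}\int_AZe^{2\alpha/Z}\dd\nu .
\end{equation}
\end{lemma}

\begin{proof}
A step has length at most $\alpha\sqrt n\le\eps/(4d)$. If $\|F(x)\|<\eps/2$, then $\|F(\Phi x)\|\le\eps$ because $\|\dot F\|\le d$. If $\|F(x)\|\ge\eps/2$, the residual does not increase, by Lemma \ref{lem:bern}. Hence $\Phi^{-1}(\Omega)\subseteq\Omega$.

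On the spherical cap of radius $2\alpha\sqrt n$ about a point $y\in\Omega$ we have $\|F\|\ge\eps/2$, so Lemma \ref{lem:der} applies there. The maps $\Phi_a$ with $0\le a\le\alpha$ never send the boundary of this cap to $y$, and $\Phi_0$ is the identity. By homotopy invariance of the degree, $y\in\Phi(\Sp)$.

If $\Phi x=\Phi y$ with $x,y\in\Omega$, then $x$ lies in this cap. There the derivative of $\Phi-\mathrm{id}$ has norm at most $C\alpha\sqrt nL\le1/4$, provided that $c_0$ is small. Integrating along the shortest arc gives $\|x-y\|\le\frac\pi8\|x-y\|$, so $x=y$.

Extend $u$ to be positively homogeneous of degree one, and let $U$ be its real derivative at $x\in\Omega$. Then $\|U\|\le C\sqrt nL$. Also $\tr U=\dv u$, because $Ux=u$ is orthogonal to $x$. The Jacobian of $\Phi$ on the sphere is
\[
\Jac\Phi=\det(I-\alpha U)\,(1+\alpha^2\|u\|^2)^{-n-1}>0 .
\]
As $U$ has order $2n+2$, it follows that $\log\Jac\Phi=-\alpha\dv u+O(K\alpha^2)$. Taylor's formula along the step, with Lemma \ref{lem:der} and the bounds on $\beta$ in \eqref{eq:taylor}, gives
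\[
\log Z(\Phi x)=\log Z(x)-\alpha\,\dd\log Z[u]+O(K\alpha^2).
\]
Adding the two expansions, we obtain
\begin{equation}\label{eq:expand}
\log\frac{Z(\Phi x)\Jac\Phi(x)}{Z(x)}=-\alpha\,\frac{\dv(Zu)}{Z}(x)+O(K\alpha^2).
\end{equation}
Now \eqref{eq:div} and a change of variables prove \eqref{eq:vol}.
\end{proof}

\begin{theorem}\label{thm:res}
For every system $F$, the iterates with constant stepsize $\alpha\le c_0K^{-1/2}$ satisfy
\begin{equation}\label{eq:main}
\PP\{\|F(x_k)\|>\eps\}\le\frac{\Lambda}{\alpha k}\exp(C_0K\alpha^2k)\qquad(k\ge1),
\end{equation}
and a residual that is at most $\eps$ remains so. In particular, let $\gamma\in(0,1)$ and $\alpha=c\gamma/(K\Lambda)$ with $c$ small. Then with probability at least $1-\gamma$ the residual is at most $\eps$ after
\[
O\bigl(n^5d^4\Lambda^2\gamma^{-2}\eps^{-2}\bigr)
\]
steps.
\end{theorem}

\begin{proof}
Let $B\subseteq\Omega$ be measurable. Apply \eqref{eq:vol} to $A=\Phi^{-1}B\subseteq\Omega$ and use $Ze^{2\alpha/Z}\ge Z+2\alpha$. This gives
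\[
\nu_Z(B)\ge e^{-\eta}\bigl(\nu_Z(\Phi^{-1}B)+2\alpha\,\nu(\Phi^{-1}B)\bigr).
\]
Iterating $k$ times yields a discrete form of \eqref{eq:occ},
\begin{equation}\label{eq:docc}
\sum_{j=1}^k\PP\{x_j\in B\}\le\frac{e^{k\eta}}{2\alpha}\,\nu_Z(B).
\end{equation}
Take $B=\Omega$. The events $\{x_j\in\Omega\}$ decrease with $j$ by Lemma \ref{lem:step}, and $\nu_Z(\Omega)\le2\Lambda$. This proves \eqref{eq:main}. For the last claim take $k=\lceil2\Lambda/(\gamma\alpha)\rceil$, so that $k\eta\le4C_0c\le\log2$.
\end{proof}

A small residual need not mean that a zero is close. The next theorem gives convergence to zeros. It involves the condition numbers only at the zeros under consideration, and assumes nothing about the rest of the zero set.

\begin{theorem}\label{thm:roots}
Let $m=n$, $\mu\ge1$ and $\gamma\in(0,1)$. Put $\xi=\gamma/10$ and $\eps=\sqrt{\xi/n}/(32d^2\mu^2)$. Use a constant stepsize $\alpha\le c\gamma^2/(K\Lambda)$ with $c$ small, and let $N=\lceil\Lambda/(\xi\alpha)\rceil$. Let $\mathcal Z$ be any set of regular zeros with condition numbers at most $\mu$. Then with probability at least $|\mathcal Z|/\D-\gamma$ there is $\zeta\in\mathcal Z$ such that
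\begin{equation}\label{eq:lin}
\dist(x_k,\zeta)\le e^{-\alpha(k-N)/2}\qquad\text{for all }k\ge N .
\end{equation}
For the largest admissible stepsize, $1/\alpha\le N=O(n^6d^8\mu^4\Lambda^2\gamma^{-4})$.
\end{theorem}

\begin{proof}
For small $c$, Lemmas \ref{lem:loc} and \ref{lem:step} apply, $3\alpha\le\xi$, and $e^{N\eta}\le1+\xi$. Put $a=|\mathcal Z|/\D$, which is at most one by Theorem \ref{thm:flow}. Let $\mathcal E=\Omega\setminus\Phi^{-1}(\Omega)$ be the set of points that leave $\Omega$ in one step. Apply the upper bound in \eqref{eq:vol} to $A=\Phi^{-1}(\Omega)$, for which $\Phi A=\Omega$. Since $Ze^{2\alpha/Z}\le Z+2\alpha e^{2\alpha}$, we find
\[
\nu_Z(\mathcal E)\le\eta\,\nu_Z(\Omega)+2\alpha e^{2\alpha}\nu(\Omega)\le2\alpha\bigl(\nu(\Omega)+\xi\bigr).
\]

For $\zeta\in\mathcal Z$ let
\[
S_\zeta=\{x\in U_\zeta:\eps<\|F(x)\|\le e^{(1-\xi)\alpha}\eps\}.
\]
These sets are disjoint, and they lie in $\mathcal E$ by \eqref{eq:loc2}. Consider a trajectory of the flow that starts in the basin of $\zeta$ but outside $U_\zeta$. It enters $U_\zeta$ with residual $2\eps$, so by \eqref{eq:rate} it spends time at least $(1-\xi)\alpha$ in $S_\zeta$. Such starting points have measure at least $(1-\xi)/\D$. Hence \eqref{eq:occ} gives $\nu_Z(S_\zeta)\ge2\alpha(1-\xi)^2/\D$. The remaining set $\mathcal E'=\mathcal E\setminus\bigcup_\zeta S_\zeta$ therefore satisfies
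\[
\nu_Z(\mathcal E')\le2\alpha\bigl(\nu(\Omega)-a+3\xi\bigr).
\]
By \eqref{eq:docc}, one of $x_1,\dots,x_N$ lies in $\mathcal E'$ with probability at most $\nu(\Omega)-a+5\xi$. Since $Z\ge1$, we have $\PP\{x_0\in\mathcal E'\}\le3\alpha\le\xi$. By \eqref{eq:main}, $\PP\{x_N\in\Omega\}\le2\xi$.

If $x_0\in\Omega$ and none of these three events occurs, then $x_j\in S_\zeta$ for some $j<N$ and $\zeta\in\mathcal Z$. This has probability at least $a-8\xi\ge a-\gamma$. In that case \eqref{eq:loc1} and \eqref{eq:loc2} give \eqref{eq:lin}. The bound on $N$ follows from $K=O(n^6d^8\mu^4/\gamma)$.
\end{proof}

\begin{remark}
Suppose that all zeros are regular with condition numbers at most $\mu$. Since $\mathcal Z$ is arbitrary, the outcome of the iteration is then within total variation distance $\gamma$ of a uniformly chosen zero. The number of zeros can be exponential in $n$, while the number of steps is polynomial in $n,d,\mu$ and $1/\gamma$.
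\end{remark}

\subsection{The method with adaptive stepsize}
The constant stepsizes above depend on $\eps$ or on $\mu$. The following rule needs neither. Let $\alpha_k$ be the largest integer power of two such that
\begin{equation}\label{eq:adapt}
\alpha_k\le\min\Bigl\{\frac1{\sqrt{k+1}},\ \frac{c_0\|F(x_k)\|}{2n^{5/2}d^2}\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:adapt}
For every system $F$ and almost every $x_0$, the residuals produced by \eqref{eq:adapt} are nonincreasing and tend to zero. If $F$ has finitely many zeros, the iterates converge to one of them.
\end{theorem}

\begin{proof}
Monotonicity follows from Lemma \ref{lem:bern}. Lemma \ref{lem:step} with $\eps=\|F(x)\|/2$ shows that $\Phi_\alpha$ is a local diffeomorphism at every point $x$ where the rule selects $\alpha$. Only countably many values of $\alpha$ occur. So under each step the preimage of a null set is null.

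Fix $\eps$ with $\Omega$ nonempty, and let $\bar Z=\sup_\Omega Z<\infty$. Let $a_k$ be the largest power of two not exceeding $(k+1)^{-1/2}$. There is $k_0$ such that for $k\ge k_0$ the rule selects $a_k$ everywhere on $\Omega$, and $a_k\le c_0K^{-1/2}$ and $C_0Ka_k\le1/\bar Z$. By \eqref{eq:vol},
\[
\nu_Z(\Phi_{a_k}A)\ge e^{a_k/\bar Z}\nu_Z(A)\qquad(A\subseteq\Omega,\ k\ge k_0).
\]
Since $\sum a_k=\infty$ and $\nu_Z(\Omega)<\infty$, the points whose orbits from time $k_0$ on stay in $\Omega$ form a null set. Its preimage at time zero is null. Letting $\eps\to0$ along a sequence proves the first claim. If there are finitely many zeros, the iterates approach this finite set with steps tending to zero, so they converge to one of its elements.
\end{proof}

\subsection{The method with one random block per step}
The average can be replaced by a single regularized block projection. Put
\[
v_s=\sum_{j=0}^{m-s}\binom{m-s}{j}\Bigl(-\frac1n\Bigr)^jw_{s+j}\qquad(0\le s\le m).
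\]
Because $(m-l)w_{l+1}\le nw_l$ for $l<m$, the terms of this alternating sum do not increase in modulus. So $v_s\ge0$. Define
\[
Z_\I=v_{|\I|}\det\Bigl(\frac{M_\I}q+\frac In\Bigr),\qquad
u_\I=J_\I^*\Bigl(M_\I+\frac qnI\Bigr)^{-1}F_\I .
\]
Expand the determinant into principal minors. By inclusion and exclusion, $\sum_{\I\supseteq\mathcal T}v_{|\I|}n^{-|\I\setminus\mathcal T|}=w_{|\mathcal T|}$ for every $\mathcal T\subseteq[m]$. This proves the first identity below as an identity of polynomials in $M$, and differentiation in $M$ gives the second:
\begin{equation}\label{eq:mix}
\sum_\I Z_\I=Z,\qquad\sum_\I Z_\I u_\I=Zu .
\end{equation}
The randomized method draws $\I$ with probability $Z_\I/Z$ and applies \eqref{eq:iter} with $u_\I$ in place of $u$. The draw uses the full Jacobian. It takes polynomial time, by first choosing $|\I|$ and then using volume sampling \cite{DR}.

\begin{theorem}\label{thm:rand}
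For every system $F$, the randomized method with constant stepsize $\alpha\le c(nK)^{-1/2}$ satisfies
\[
\PP\Bigl\{\min_{j<k}\|F(x_j)\|>\eps\Bigr\}\le\frac\Lambda{\alpha k}\exp(CnK\alpha^2k).
\]
With $\alpha=c\gamma/(nK\Lambda)$, it reaches residual $\eps$ within $O(n^6d^4\Lambda^2\gamma^{-2}\eps^{-2})$ steps with probability at least $1-\gamma$.
\end{theorem}

\begin{proof}
Omit the blocks with $v_{|\I|}=0$. Up to a constant factor in $Z_\I$, the pair $(Z_\I,u_\I)$ is given by \eqref{eq:closed} with $J_\I,F_\I,n^s$ in place of $J,F,w_s$ and with the same $q$. The proof of Lemma \ref{lem:der} used the weights only through $w_{s+1}\le nw_s$. It therefore applies to this pair, and its last display also gives $\|u_\I\|\le\sqrt n$. The proofs of injectivity and of \eqref{eq:expand} used only these bounds and $x^*u=0$. So both hold on $\Omega$ for the block step $\Phi_\I$.

Let $h_\I=\dv(Z_\I u_\I)/Z_\I=\dv u_\I+\dd\log Z_\I[u_\I]$. By Lemma \ref{lem:der} and polarization of the second derivatives, $|h_\I|\le Cn^{3/2}L$ and $\|\dd h_\I\|\le Cn^{3/2}L^2$ where $\|F\|\ge\eps/2$. At a point $y=\Phi_\I(x)$, the image of the measure $\mathbf 1_\Omega Z_\I\nu$ has density
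\[
\frac{Z_\I(x)}{\Jac\Phi_\I(x)}=Z_\I(y)\,e^{\alpha h_\I(x)+O(K\alpha^2)}
\le Z_\I(y)\bigl(1+\alpha h_\I(y)+\eta'\bigr),\qquad\eta'=CnK\alpha^2 .
\]
For small $c$ the right side is positive, so it also bounds the density at points of $\Omega$ outside the image.

Let $Q$ be the positive operator that advances densities on $\Omega$ by one random step and discards the mass leaving $\Omega$. Summing over $\I$ and using \eqref{eq:mix} and \eqref{eq:div}, we get $QZ\le e^{\eta'}Z-2\alpha$ on $\Omega$. By iteration,
\[
Z\ge2\alpha e^{-k\eta'}\sum_{j<k}Q^j1 .
\]
Integrate over $\Omega$, and note that $\int_\Omega Q^j1\,\dd\nu=\PP\{x_0,\dots,x_j\in\Omega\}$. This proves the bound. For the last claim take $k=\lceil2\Lambda/(\gamma\alpha)\rceil$.
\end{proof}

\section{Examples}\label{sec:ex}
This section applies the theory to two classes of systems. No numerical experiments are reported.

\subsection{Gaussian systems}
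In Smale's 17th problem $m=n$, and the input is
\[
G_i(x)=\sum_{|a|=d_i}\binom{d_i}{a}^{1/2}g_{i,a}\,x^a ,
\]
where the $g_{i,a}$ are independent standard complex Gaussian variables. This law is invariant under unitary changes of variables.

\begin{theorem}\label{thm:gauss}
Let $\gamma\in(0,1/3)$. There are $\alpha$ and $N$, depending only on $n,d,\gamma$, with
\[
1/\alpha\le N=O\bigl(n^{10}d^8\gamma^{-6}\log^4(2nd/\gamma)\bigr),
\]
such that the following holds for every fixed $x_0\in\Sp$. With probability at least $1-3\gamma$ over $G$, the iterates of Algorithm \ref{alg} with constant stepsize $\alpha$ satisfy \eqref{eq:lin} for some zero $\zeta$ of $G$.
\end{theorem}

\begin{proof}
The sphere has a Euclidean $1/(4d)$-net with at most $(9d)^{2n+2}$ points. By Bernstein's inequality, $\max_\Sp\|G\|$ is at most twice the maximum over the net. At each point $\EE e^{\|G(x)\|^2/2}=2^n$. A union bound shows that, with probability at least $1-\gamma$,
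\[
\max_\Sp\|G\|\le R_0:=C\sqrt{n\log(2d/\gamma)} .
\]

At a fixed $x$, the restriction of $J$ to the complex orthogonal complement of $x$ has the law of $\Delta^{1/2}A$. Here $A$ is an $n\times n$ standard complex Gaussian matrix independent of $G(x)$. Almost surely $G$ has $\D$ zeros, all regular. By the Kac--Rice formula \cite{AW}, the expected sum over the zeros of a function of the singular values of $J$ is proportional to its expectation with the weight $|\det A|^2$. Consequently
\[
\EE\,\frac1\D\sum_\zeta\|J(\zeta)^\dagger\|^2
\le\frac{\EE\|\adj A\|_F^2}{\EE|\det A|^2}=\frac{n^2(n-1)!}{n!}=n .
\]
So the expected fraction of zeros with $\|J(\zeta)^\dagger\|^2\le n/\gamma$ is at least $1-\gamma$.

On the event $\max_\Sp\|G\|\le R_0$, apply Theorem \ref{thm:roots} to these zeros of $F=G/R_0$, with $\mu=R_0\sqrt{n/\gamma}$. The systems $F$ and $G$ have the same iterates. Thus \eqref{eq:lin} holds with probability at least $1-3\gamma$ over $G$ and an independent uniform $x_0$, with $\alpha$ and $N$ as stated. Finally, the method commutes with unitary changes of variables and the law of $G$ is invariant under them. The conditional probability given $x_0$ is therefore the same for every $x_0$.
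\end{proof}

\begin{remark}
The algorithm in Theorem \ref{thm:gauss} is deterministic and stores only the current iterate. Its number of steps is polynomial in $n$ and $d$, even when the number of coefficients is not. The bound holds in probability. The homotopy results \cite{BP,Lai17,Lai20} bound the expected cost, and we do not claim to improve their running times.
\end{remark}

\subsection{H-equation}
The discrete H-equation used in \cite{XY} is
\[
y_i=\bigl(1-(Hy)_i\bigr)^{-1},\qquad
H_{ij}=\frac{c}{2n}\,\frac{t_i}{t_i+t_j},\qquad t_i=\frac{i-1/2}{n},
\]
where now $c\ne0$ is the parameter of the problem. Its homogenization is
\[
F_i(y_0,y)=y_i\bigl(y_0-(Hy)_i\bigr)-y_0^2 .
\]
At a zero with $y_0=0$, the support $\I$ of $y$ would satisfy $H_{\I,\I}\,y_\I=0$. This is impossible, since $H_{\I,\I}$ is a Cauchy matrix times a nonsingular diagonal matrix. A projective variety of positive dimension meets every hyperplane. So there are finitely many zeros, and each gives a solution $y/y_0$ of the H-equation.

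After scaling to satisfy \eqref{eq:norm}, Theorem \ref{thm:adapt} gives convergence to a solution from almost every complex start, for every $n$ and every $c\ne0$. By Theorem \ref{thm:flow}, each regular solution attracts the fraction $2^{-n}$ of the starting points in continuous time. In particular, a random start does not favor the physical solution.

\section{Conclusions}\label{sec:concl}
Averaging block Kaczmarz projections over all block sizes, with the weights \eqref{eq:u}, produces a vector field of constant divergence. For complex polynomial systems this identity takes the place of the tangential cone condition. It gives convergence from almost every start, basins of equal volume, and polynomial bounds on the number of steps.

The results have limits. They concern complex projective zeros, so a real or affine problem may be led to a nonreal zero or to a zero at infinity. The exponents in the discrete bounds are large and have not been optimized. The cancellation in Lemma \ref{lem:div} uses blocks of every size, and whether the cheaper iteration \eqref{eq:abnk} has a polynomial bound from a random start remains open.

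\end{document}
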